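# Localized vibrations and level-set percolation in a dense topologically disordered system with Matérn springs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Poisson-distributed particles of density $\rho$ in dimension $d\ge2$, joined pairwise by scalar springs. The stiffness is the Green function of $(1-\Delta)^s$, with $s>d/2$ an integer; this includes $e^{-r}$ in three dimensions. At high density almost all squared frequencies lie in a peak of width $\sqrt\rho$. We prove that a fraction of the modes bounded away from zero stays Anderson localized as $\rho\to\infty$. These are the modes above any fixed level that exceeds the percolation threshold of an explicit Gaussian field. The same field decides transport: the best transmission through a fixed spherical shell, up to stretched-exponential times, converges in law to the indicator that an excursion set crosses the shell. For Gaussian springs we prove localization above a higher threshold. For both kinds of springs at low density we prove it down to the percolation scale of the particles. We do not prove the existence of extended states.

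---

The simplest model of a glass with no lattice behind it consists of randomly placed particles joined by springs whose stiffness depends on distance. Its dynamical matrix is a Euclidean random matrix [1]. The expansion in inverse density, resummed by Grigera, Martín-Mayor, Parisi and Verrocchio [2] and later refined [3], has led together with simulations [4] to the following picture of dense systems: a) The lowest frequencies carry sound waves with a Debye spectrum. b) Almost all modes belong to a peak of width $\sqrt\rho$ in $\omega^2$. Self-consistent theories describe it as a semicircle, and it has been associated with the boson peak and with random-matrix level statistics [4]. c) Localized modes occupy a high-frequency tail that the expansion does not see.

The theoretical difficulty is to say how much of the spectrum is localized, and what fixes the threshold. At infinite density the expansion describes a homogeneous elastic medium, so one might expect the localized fraction to vanish. Ciliberti et al. [5] computed a mobility edge after replacing the geometry by a random graph. For exponential springs at low density, Amir et al. [6] predicted a threshold set by percolation of the particles. Related rigorous results, on Poisson potentials [7] and on graphs with random edge lengths [8], concern the bottom of the spectrum. We know of no earlier proof of localization inside the peak.

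The aim of this paper is to show that, for Matérn springs, a finite part of the peak is localized. The diagonal of the dynamical matrix samples a smooth random landscape. A vibration can propagate only where this landscape exceeds its squared frequency, and elsewhere it is screened on a vanishing length. The threshold is therefore a percolation level.

Percolation of a classically allowed region is the picture of the electronic mobility edge proposed by Ziman and by Zallen and Scher [9]. It has been used rigorously for Landau Hamiltonians [10], and like those works we combine it with multiscale analysis [11]. Here the semiclassical parameter is absent from the model and is generated by the density.

Let $X$ be a Poisson process of density $\rho$ in $\mathbb R^d$, $d\ge2$. For $Y\subset X$ and $x\in Y$ put
$$(M_Y\psi)(x)=\sum_{y\in Y}f(x-y)[\psi(x)-\psi(y)]=D_Y(x)\psi(x)-(F_Y\psi)(x),$$
keeping the term $y=x$ in both $D_Y$ and $F_Y$. We write $M=M_X$, $F=F_X$, $M_B=M_{X\cap B}$ and $G_B=(M_B-E)^{-1}$. The closed ball of radius $L$ about $v$ is $B_L(v)$, with $B_L=B_L(0)$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. We consider two kinds of springs:
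$$\text{Matérn: }\hat f(q)=(1+|q|^2)^{-s},\ \ s\in\mathbb N,\ s>d/2;\qquad\text{Gaussian: }\hat f(q)=e^{-|q|^2/2}.$$
The Matérn kernel is proportional to $r^\nu K_\nu(r)$ with $\nu=s-d/2\ge1/2$, so $-f'/f=K_{\nu-1}/K_\nu$. For $d=3$, $s=2$ it is $e^{-r}/8\pi$, the model of [6]. Both kernels are positive and satisfy
$$c\min(r,1)\le-f'(r)/f(r)\le C(1+r),\qquad f+|\nabla f|\le Ce^{-r/2}.\tag{1}$$

Almost surely $\#(X\cap B_r)\le C_Xr^d$ for $r\ge1$. By the maximum principle, $(M+1)\psi=0$ has no nonzero solution in $\ell^2(X)$. Hence $M\ge0$ is essentially self-adjoint on finitely supported functions. Its density of states is the probability measure
$$\mathcal N_\rho(I)=\frac1{\rho|B_1|}\,\mathbb E\sum_{x\in X\cap B_1}1_I(M)(x,x).$$
We say that $M$ is *localized in $I$ with rate $m>0$* if, almost surely:

- its spectrum in $I$ is pure point;
- every eigenfunction with eigenvalue in $I$ obeys $|\psi(x)|\le C_\psi e^{-m|x|}$;
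- $\sum_y|y|^k\sup_{|g|\le1_I}|g(M)(x,y)|<\infty$ for all $x\in X$ and $k\ge0$.

The last property is dynamical localization, and covers the solutions of $\ddot\psi=-M\psi$.

Let $W_\rho=\rho^{-1/2}(\sum_{x\in X}\delta_x-\rho\,dx)$, and let $W_\infty$ be white noise. Set
$$\xi_\rho=f*W_\rho,\qquad\xi=\xi_\infty,\qquad E(\ell)=\rho+\ell\sqrt\rho.$$
Then $D_X=\rho+\sqrt\rho\,\xi_\rho$. For a continuous function $V$, let $\Lambda_R(V)$ be the supremum of $\min_\gamma V$ over paths $\gamma$ crossing the shell $R\le|x|\le2R$. Define
$$\pi_R(\ell)=\mathbb P(\Lambda_R(\xi)>\ell),\qquad\ell_*=\inf\{\ell:\liminf_{R\to\infty}\pi_R(\ell)=0\}.$$

**Theorem 1.** *For Matérn springs, $0\le\ell_*<\infty$. If $\ell>\ell_*$ and $\rho\ge\rho_0(d,s,\ell)$, then $M$ is localized in $[E(\ell),\infty)$ with rate $1/(80s)$. Moreover, for every real $\ell$,*
$$\lim_{\rho\to\infty}\mathcal N_\rho([E(\ell),\infty))=\mathbb P(\xi(0)>\ell).\tag{2}$$
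*Thus the localized fraction is asymptotically at least $\mathbb P(\xi(0)>\ell_*)>0$.*

By (2) the peak is Gaussian rather than semicircular. This is the easy part, and agrees with the remark in [5] that the diagonal gives the density of states at leading order.

When $2s\ge d+4$, the kernel is $C^3$ and satisfies the hypotheses of Severo's sharpness theorem [12]. That theorem gives exponential decay of connection probabilities above the level $\ell_c$ where unbounded components of the excursion set disappear. In this case $\ell_*=\ell_c$. In particular, for $d=2$ and $s\ge3$ one has $\ell_*=0$ [12], and asymptotically at least half of the modes are localized. Our proofs do not use [12].

The next theorem shows that $\ell_*$ is the true threshold for transport on the scale of the landscape. Fix $R\ge1$ and $\ell<\ell'$, and let $P$ be the spectral projection of $M$ on $[E(\ell),E(\ell')]$. Choose any times $t_\rho$ with $\rho\le t_\rho\le\exp(\rho^{1/(20s)})$. Define the transmission
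$$T_{\rho,R}=\sup\Big\{\|1_{B_R}\psi\|-\|1_{B_{2R}}e^{-it\sqrt M}\psi\|:\ \psi=P\psi,\ \|\psi\|\le1,\ 0\le t\le t_\rho\Big\}\in[0,1].$$

**Theorem 2.** *For Matérn springs and fixed $R,\ell,\ell'$, as $\rho\to\infty$, $T_{\rho,R}$ converges in law to a variable equal to $1$ with probability $\pi_R(\ell)$ and to $0$ otherwise. This probability tends to zero as $R\to\infty$ if $\ell>\ell_*$, and has a positive lower limit if $\ell<\ell_*$.*

Our last result includes the Gaussian springs of [2]. Let $r_c$ be the critical connection distance for percolation of a Poisson process of unit density.

**Theorem 3.** *(a) For Gaussian springs there is $K=K(d)$ such that, for large $\rho$, $M$ is localized in $[E(K\sqrt{\log\log\rho}),\infty)$.*

*(b) For either kind of springs and any $0<\alpha<1$, $M$ is localized in $[f(\alpha r_c\rho^{-1/d}),\infty)$ for all sufficiently small $\rho$.*

*In both cases the rate depends on $\rho$.*

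Part (b) proves the localized side of the prediction of [6], to leading order in the exponent.

We begin with two tools valid at any density. Moving one particle has no definite effect on an eigenvalue, but dilating the whole sample softens every spring. This gives a Wegner estimate. Monotonicity in the lengths is also the idea used in [8].

**Lemma 1.** *If $B$ is a ball of radius $L\ge1$, $E>0$ and $0<\epsilon<1/2$, then*
$$\mathbb P\big(\operatorname{dist}(E,\operatorname{spec}M_B)\le\epsilon E\big)\le C(1+\rho)^2L^{2d}\sqrt\epsilon.$$

*Proof.* Put $a=\epsilon^{1/4}$. Two particles of $B$ are closer than $a$ with probability at most $C\rho^2L^da^2$.

Center $B$ at the origin and condition on its having $n\ge2$ particles. Write $x_i=ty_i$ with $t=\max|x_i|/L$. Then $t$ is independent of $(y_i)$, and $\log t$ has density at most $nd$. On the range of $t$ where all distances are at least $a$, (1) shows that every spring constant obeys $d\log f/d\log t\le-ca^2$.

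The quadratic form of $M_B$ is a sum of nonnegative terms, one for each spring. Hence $M_B(t')\le(t/t')^{ca^2}M_B(t)$ for $t'\ge t$ in this range, and the same holds for each ordered eigenvalue. Each of the $n$ eigenvalues thus lies within $\epsilon E$ of $E$ for a set of $\log t$ of length at most $C\epsilon/a^2$. Averaging $Cn^2\epsilon/a^2$ over $n$ finishes the proof. ∎

Call $B=B_L(v)$ *$(E,m)$-good* if $E\notin\operatorname{spec}M_B$ and
$$|G_B(x,y)|<\exp\big[-mL+\tfrac14(L-|y-v|)\big]\qquad(x\in X\cap B_1(v),\ y\in X\cap B).$$
Otherwise call it bad. For $m\le1/8$, a sufficient condition is that for these $x,y$
$$|G_B(x,y)|\le Ae^{-2m|y-v|}\quad\text{with }A<e^{mL}.\tag{3}$$

**Proposition 2.** *There is $L_*=L_*(d,f)$ with the following property. Let $I=[E_0,\infty)$ with $E_0>0$, and suppose*
$$L_0\ge L_*,\qquad L_0^{-1/8}\le m_0\le1/8,\qquad1+\rho+1/E_0\le\exp(L_0^{1/4}).$$
*If, for each $E\in I$, $B_{L_0}$ is $(E,m_0)$-good with probability at least $1-L_0^{-20d}$, then $M$ is localized in $I$ with rate $m_0/10$.*

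The scheme is that of [11]. We give the proof because the springs have infinite range and the dependence on $\rho$ matters.

*Proof. Step 1: a maximum principle.* Suppose $Y\supset X\cap B$, $E\notin\operatorname{spec}M_B$, and $(M_Y-E)\psi=0$ on $X\cap B$. For $x\in X\cap B$,
$$\psi(x)=\sum_{y\in X\cap B}\ \sum_{z\in Y\setminus B}G_B(x,y)f(y-z)[\psi(z)-\psi(y)].\tag{4}$$
Let $w$ be $m'$-Lipschitz, with $m'\le1/4$. Suppose that $|\psi|e^w$ has a positive maximum over $Y$ at $x\in B_1(v)$, and that $B=B_L(v)$ is $(E,m)$-good. Then $|\psi(y)|$ and $|\psi(z)|$ in (4) are at most $|\psi(x)|e^{m'(1+|z-v|)}$. Since $|z-v|-|y-v|\le|y-z|$, we obtain
$$e^{(m-m')L}\le C\sum_{y\in X\cap B}\sum_{z\in Y}e^{-|y-z|/4}.\tag{5}$$

*Step 2: induction at fixed energy.* Put $L_{k+1}=L_k^{3/2}$ and $m_{k+1}=m_k-2L_k^{-1/3}$, so that $m_k\ge m_0/2$. Let $P_k$ be the supremum over $E\in I$ of the probability that $B_{L_k}$ is $(E,m_k)$-bad. Abbreviate $L=L_k$, $L'=L_{k+1}$ and $m'=m_k-L^{-1/3}$. Centers of balls will be taken in $d^{-1}\mathbb Z^d$.

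By Lemma 1 and Markov's inequality, a ball of radius between $1$ and $L^2$ has at most $e^{\sqrt L}$ particles and satisfies $\|G_B\|\le e^{\sqrt L}$, except with probability $e^{-\sqrt L/3}$. Assume these two bounds for $B_{L'}$ and for all $B_{4L}(v)$ with $v\in B_{L'}$. Assume also that no two disjoint balls $B_L(v)$ with $v\in B_{L'}$ are bad. All bad centers then lie within $2L$ of one center $v_*\in B_{L'}$.

Fix $y_0\in X\cap B_{L'}$. Set $\psi=G_{B_{L'}}(\cdot,y_0)$, $\Sigma=\{y_0\}\cup B_{L'}^c$, and
$$w(z)=m'\min\{\operatorname{dist}(z,\Sigma),\ |z-v_*|+\operatorname{dist}(v_*,\Sigma)-8L\}.$$
On $B_{4L}(v_*)$ the second term is the minimum. Everywhere, $w\ge m'(\operatorname{dist}(\cdot,\Sigma)-8L)$.

Let $x$ maximize $|\psi|e^w$, and suppose that $\operatorname{dist}(x,\Sigma)>8L$. If $x$ were within $1$ of a good center, (5) would give $e^{L^{2/3}}\le Ce^{2\sqrt L}$, which is false. So $|x-v_*|\le2L+1$, and $B_{4L}(v_*)$ avoids $\Sigma$. On the boundary of this ball $w\ge w(x)+m'L$. When (4) is applied to this ball, both $y$ and $z$ are within $|y-z|$ of its boundary. This gives $1\le Ce^{3\sqrt L-m'L}$, which is false too.

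Hence $\operatorname{dist}(x,\Sigma)\le8L$, and $|\psi|e^w\le e^{\sqrt L+8m'L}$ everywhere. On $B_1$ this yields $|\psi|\le e^{3L-m'|y_0|}$, so $B_{L'}$ is $(E,m_{k+1})$-good. Disjoint balls are independent, and therefore
$$P_{k+1}\le CL_{k+1}^{2d}\big(P_k^2+e^{-\sqrt{L_k}/3}\big).$$
For $L_*$ large, induction gives $P_k\le L_k^{-20d(1.1)^k}$.

*Step 3: all energies at once.* (See [13] for reductions of this kind.) For a ball with $n$ particles, the bad energies in $I$ form a closed set. A boundary point of this set is $E_0$, an eigenvalue, or a root of one of the equations $|G_B(x,y)|=\text{const}$. So there are at most $1+n+2n^3$ boundary points.

If the bad sets of two disjoint balls intersect, their smallest common element is a boundary point of one and belongs to the other. By independence this has probability at most $C_\rho L_k^{3d}P_k$. By Borel–Cantelli, almost surely for large $k$ and for every $E\in I$, all bad centers in $B_{L_k^2}$ lie within $2L_k$ of a single point $v_k=v_k(E)$.

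*Step 4: eigenfunctions.* Let $M\psi=E\psi$ pointwise, with $E\in I$ and $|\psi(z)|\le\langle z\rangle^d$. Now put $m'=m_0/4$. For a particle $x$ with $|x|\le L_k^2/2$, consider a maximum point of $|\psi(z)|e^{-m'|z-x|}$. The sum in (5) is at most $C_XL_k^{4d}$. So for $k\ge k_0(X)$ this point is either outside $B_{L_k^2-1}$ or within $3L_k$ of $v_k$. Consequently
$$|\psi(x)|\le CL_k^{2d}\exp\big[-m'\min\{|x-v_k|-3L_k,\ L_k^2/3\}\big].\tag{6}$$
If $\psi\ne0$, (6) at a fixed point of its support forces $|v_k|\le5L_k$ for large $k$. Applying (6) for $16L_k\le|x|\le16L_{k+1}$ then gives decay with rate $m_0/10$.

Let $\mu_{xy}$ be the spectral measure of $M$ between $\delta_x$ and $\delta_y$. The measure $\mu=\sum_x\langle x\rangle^{-2d}\mu_{xx}$ is finite. For $\mu$-almost every $E$, the kernel $\Psi_E(x,y)=d\mu_{xy}/d\mu$ is nonzero, is bounded by $\langle x\rangle^d\langle y\rangle^d$, and solves the eigenvalue equation in each variable. By the decay just proved, $\mu$-almost every $E\in I$ is an eigenvalue, so the spectrum in $I$ is pure point.

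Finally, fix $x$ and let $16L_k\le|y|\le16L_{k+1}$ with $k$ large. One of $x,y$ is at least $7L_k$ from $v_k$. By (6), $|\Psi_E(x,y)|\le e^{-m'L_k}$ uniformly in $E\in I$. Integration against $\mu$ gives dynamical localization. ∎

We now turn to high density, and first collect what is needed about the landscape. Bernstein's inequality for Poisson integrals gives
$$\Big\|\int g\,dW_\rho\Big\|_{L^k(\mathbb P)}\le C\big(\sqrt k\,\|g\|_2+k\rho^{-1/2}\|g\|_\infty\big),\qquad k\ge2.\tag{7}$$
Combining it with the embedding $W^{1,2d}\subset C^{1/2}$ and optimizing in $k$, we get
$$\mathbb P\big(\|g*W_\rho\|_{C^{1/2}(B_1)}>t\big)\le C\exp\Big[-c\min\Big\{\frac{t^2}{\|g\|_{H^1}^2},\frac{t\sqrt\rho}{\|g\|_{W^{1,\infty}}}\Big\}\Big].\tag{8}$$
Both bounds hold for $1\le\rho\le\infty$. With the central limit theorem, they show that $\xi_\rho\to\xi$ in law, locally uniformly. Thus $\Lambda_R(\xi_\rho)\to\Lambda_R(\xi)$ in law.

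From here until the proof of Theorem 3 the springs are Matérn, and we write $\mathcal K=(1-\Delta)^s$, so that $\mathcal Kf=\delta$. Note that $4s-d\ge5$.

The variable $\Lambda_R(\xi)$ has no atoms. Indeed, take $g\in C_c^\infty$ equal to $1$ on $B_{2R}$, and split off the component of the white noise along $\mathcal Kg$. This gives $\xi=Zg+\xi'$, with $Z$ a nondegenerate Gaussian independent of $\xi'$. Then $\Lambda_R(\xi)=Z+\Lambda_R(\xi')$.

**Lemma 3.** *We have $0\le\ell_*<\infty$. For $\ell>\ell_*$ there are $C,c,\rho_1$ such that*
$$\mathbb P(\Lambda_R(\xi_\rho)>\ell)\le C\exp(-cR^{0.3})\qquad(R\ge1,\ \rho_1\le\rho\le\infty).$$

*Proof.* We use renormalization with small changes of level, as in [14]. Given $\ell_0$ and $\delta>0$, put
$$R_k=10^kR_0,\qquad\ell_k=\ell_0+\delta(1-2^{-k}),\qquad a_k=\mathbb P(\Lambda_{R_k}(\xi_\rho)>\ell_k).$$
A crossing at scale $R_{k+1}$ contains crossings at scale $R_k$ about two centers. These can be taken from $R_k$-nets of bounded size on the inner and outer spheres, so they are at least $10R_k$ apart.

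Cut $f$ off smoothly between the radii $R_k/2$ and $R_k$. The truncated fields on the two small shells are independent. By (1) and (8), they differ there from $\xi_\rho$ by at most $\delta2^{-k-2}$, except with probability $e^{-R_k}$, provided $R_0$ is large in terms of $\delta$. Therefore
$$a_{k+1}\le C_0(a_k^2+e^{-R_k}),\qquad C_0=C_0(d).$$
If $2C_0a_0\le e^{-1}$ and $R_0$ is large, then $2C_0a_k\le\exp(-2^k)$ for all $k$. For $2R_k\le R<2R_{k+1}$, a crossing at scale $R$ contains one at scale $R_k$ about one of boundedly many centers. This gives the stated bound at level $\ell_0+\delta$.

If $\ell>\ell_*$, choose $\ell_0\in(\ell_*,\ell)$ and $\delta=\ell-\ell_0$. Then choose a large $R_0$ with $\pi_{R_0}(\ell_0)$ small, and finally $\rho_1$. To see that $\ell_*<\infty$, take $\rho=\infty$ and $\delta=1$, fix $R_0$, and take $\ell_0$ large.

In a planar square of side $2R$, either $\{\xi>-\epsilon\}$ crosses horizontally or $\{\xi<\epsilon\}$ crosses vertically. The two events have equal probability. Centering the shell at the midpoint of the left side gives $\pi_R(-\epsilon)\ge1/2$. Hence $\ell_*\ge0$. ∎

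The central estimate says that a surface on which the landscape stays below the level $\ell$ almost exactly decouples its two sides. This happens although the springs crossing it have total stiffness of order at least $\rho^2$. The reason is that the Matérn kernel has a local inverse, a fact familiar in spatial statistics [15].

Set
$$L=(\log\rho)^{10},\qquad a=\rho^{-1/(8s)},\qquad b=\sqrt a.$$
Let $N=N(d,s)$ be an integer fixed below. Let $\Omega_\rho$ be the event that:

1. each cube of the grid of side $a/N$ meeting $B_L$ has at least half its mean number of particles;
2. $\|\xi_\rho\|_{C^{1/2}(B_1(v))}\le\log\rho$ for all $v\in B_L$;
3. $\sum_{x\in X}e^{-\operatorname{dist}(x,B_L)/2}\le\rho^2$.

The mean in condition 1 is at least $c\rho^{3/4}$. Poisson tail bounds, (8) and Markov's inequality give $\mathbb P(\Omega_\rho^c)\le CL^d/\rho$.

**Lemma 4.** *Fix $\ell\in\mathbb R$ and $\delta>0$, and let $\rho$ be large. Suppose that $\Omega_\rho$ holds and that $\Lambda_R(\xi_\rho)\le\ell-\delta$ for some $1\le R\le L/4$. Then there is a function $\chi$ with $1_{B_R}\le\chi\le1_{B_{2R}}$ such that*
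$$\|[M_Y,\chi]\psi\|\le\rho^C\big(\eta\|\psi\|+\|1_{B_{2R+1}}(M_Y-E)\psi\|\big),\qquad\eta=\exp(-c\rho^{1/(16s)}).\tag{9}$$
*This holds for $Y=X$ and $Y=X\cap B_L$, for all $E\in[E(\ell),E(2\log\rho)]$, and for all $\psi$ in the domain of $M_Y$.*

*Proof. The cutoff.* Let $\mathcal C$ be the union of $B_{R+b}$ and the components of $\{\xi_\rho>\ell-\delta/2\}$ that meet it. Then $\mathcal C\subset B_{2R-b}$. Otherwise, by condition 2, we could extend a path radially and cross the shell above level $\ell-\delta$. Also $\xi_\rho\le\ell-\delta/2$ on $\partial\mathcal C$. Let $\chi$ be $1_{\mathcal C}$ mollified at scale $b$.

Let $U\subset B_{2R+1}$ be the $2b$-neighborhood of $\partial\mathcal C$. On $U$ we have $-\log\rho\le\xi_\rho\le\ell-\delta/4$. Condition 3 gives $0\le D_X-D_Y\le C\rho^2e^{-L/6}$ there. Hence $\beta=E-D_Y$ satisfies
$$1\le\beta\le\rho^{3/4}\quad\text{on }X\cap U.\tag{10}$$

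*A local equation.* We may take $\psi$ real. Put $\sigma=(M_Y-E)\psi$ and $u=\sum_{y\in Y}\psi(y)f_y$, where $f_y=f(\cdot-y)$. We have $f\in H^s$ and
$$\|f_y\|_{H^s(B_L)}\le Ce^{-\operatorname{dist}(y,B_L)/2}.\tag{11}$$
So $\|u\|_{H^s(B_L)}\le C\rho^2\|\psi\|$. At the particles, $\sigma=-\beta\psi-u$. Since $\mathcal Ku=\sum_y\psi(y)\delta_y$, it follows that
$$\mathcal Ku+\sum_{x\in X\cap U}\frac{u(x)+\sigma(x)}{\beta(x)}\,\delta_x=0\quad\text{in }U.\tag{12}$$
The particles thus act as a large positive mass term. The form of $\mathcal K$ is $\mathfrak a(u,v)=\sum_{k\le s}\binom sk\int\nabla^k\bar u\cdot\nabla^kv$.

*Coercivity.* Define $\mathcal E(A)=\sum_{k\le s}a^{2k}\int_A|\nabla^ku|^2$. For each grid cube $Q$ of side $a$ meeting $U$, we claim that
$$\mathcal E(Q)\le C\Big(a^{2s}\int_Q|\nabla^su|^2+\rho^{-1}\sum_{x\in X\cap Q}u(x)^2\Big).\tag{13}$$
By interpolation, $\mathcal E(Q)\le C(a^{2s}\int_Q|\nabla^su|^2+\int_Qu^2)$. The rescaled embedding $H^s\subset C^{1/4}$ gives
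$$\int_Qu^2\le2\sum_{Q'}|Q'|\min_{Q'}u^2+CN^{-1/2}\mathcal E(Q),$$
where $Q'$ runs over the subcubes of side $a/N$. Fix $N$ so that the last term can be absorbed. Condition 1 then gives (13).

*Decay across the barrier.* Let $K$ be a large constant, and let $A_j$ be the $(b+jKa)$-neighborhood of $\partial\mathcal C$, for $0\le j\le b/(Ka)$. Take $0\le\zeta\le1$ supported in $A_{j+1}$, equal to $1$ on all grid cubes meeting $A_j$, and with $|\nabla^k\zeta|\le C(Ka)^{-k}$.

Test (12) with $a^{2s}\zeta u$. The terms in which $\zeta$ is differentiated total at most $CK^{-1}\mathcal E(A_{j+1})$. In the particle terms use $u(u+\sigma)\ge(u^2-\sigma^2)/2$, together with $\rho^{-1}\le a^{2s}/\beta\le1$, which follows from (10). With (13) we get
$$\mathcal E(A_j)\le CK^{-1}\mathcal E(A_{j+1})+C\|1_U\sigma\|^2.$$
Fix $K\ge2C$ and iterate. Since $b/a=\rho^{1/(16s)}$,
$$\|u\|_{H^s(A_0)}\le\rho^C(\eta\|\psi\|+\|1_U\sigma\|).$$

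*The commutator.* Because $\mathcal Kf_y=\delta_y$,
$$([M_Y,\chi]\psi)(y)=\chi(y)u(y)-(F_Y\chi\psi)(y)=\mathfrak a(\chi u,f_y)-\mathfrak a(u,\chi f_y).$$
The terms without a derivative of $\chi$ cancel. The rest are supported in $A_0$ and are bounded by $Cb^{-s}\|u\|_{H^s(A_0)}\|f_y\|_{H^s(B_L)}$. Summing the squares over $y$, using (11) and condition 3, proves (9). ∎

**Proof of localization in Theorem 1.** We check the hypothesis of Proposition 2 with $L_0=L$, $m_0=1/(8s)$ and $B=B_L$.

First let $E(\ell)\le E\le E(2\log\rho)$. Take $R=L/4$ and $\delta=(\ell-\ell_*)/2$. By Lemmas 1 and 3, with probability at least $1-L^{-20d}$ the hypotheses of Lemma 4 hold and $\|G_B\|\le e^{\sqrt L}$. For $|y|\le L/2+1$, this norm bound already implies the inequality in the definition of a good ball.

For larger $|y|$, put $\psi=G_B\delta_y$. Then $(M_B-E)\chi\psi=[M_B,\chi]\psi$, and the source term in (9) vanishes. Thus for $x\in X\cap B_1$,
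$$|G_B(x,y)|\le\|\chi\psi\|\le\rho^C\eta\,e^{2\sqrt L}<e^{-L}.$$
So $B$ is good.

Now let $E>E(2\log\rho)$, so that $E-D_B\ge1$ on $\Omega_\rho$. We use the conjugation of Combes and Thomas [16]. The symmetric part of $e^{\gamma\cdot x}F_Be^{-\gamma\cdot x}$ has kernel $f(x)\cosh(\gamma\cdot x)$. Its quadratic form is therefore
$$\int\frac{d^dq}{(2\pi)^d}\,\operatorname{Re}\hat f(q+i\gamma)\,\Big|\sum_{x\in X\cap B}\psi(x)e^{iq\cdot x}\Big|^2.\tag{14}$$
The argument of $1-|\gamma|^2+|q|^2+2iq\cdot\gamma$ is at most $\arcsin|\gamma|$ in modulus. So (14) is nonnegative for $|\gamma|=1/(4s)$. The conjugate of $E-M_B$ then has an inverse of norm at most $1$. Choosing $\gamma$ along $x-y$ gives $|G_B(x,y)|\le e^{-2m_0|x-y|}$, and (3) applies. ∎

Next we show that vibrations do travel where the landscape permits. Put
$$H=\frac{M-\rho}{\sqrt\rho}=\xi_\rho-\rho^{-1/2}F,\qquad h=\rho^{-1/(4s)}.$$
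We shall see that on waves of wave vector $p/h$, $H$ acts as the classical Hamiltonian
$$\xi(x)+\Theta(p),\qquad\Theta(p)=-|p|^{-2s}.\tag{15}$$

Fix $R\ge1$ and let $Q=[-5R,5R]^d$. Let $V_\rho=f_h*W_\rho$, where $f_h$ is $f$ with its Fourier transform smoothly cut off at $|q|\sim1/h$. Given $\epsilon>0$, there is $K$ such that for each large $\rho$ the following hold with probability at least $1-\epsilon$:
$$|\xi_\rho(x)|\le K\langle x\rangle\quad\text{for all }x,\tag{16}$$
$$\|V_\rho\|_{C^{2,1/4}(B_{4R})}\le K,\qquad\sup_{B_{4R}}|\xi_\rho-V_\rho|\le Kh^{3/2},\tag{17}$$
$$\Big|\int_Qe^{iq\cdot x}dW_\rho\Big|\le K\log(2+|q|)\quad\text{for all }q\in\tfrac{\pi}{5R}\mathbb Z^d.\tag{18}$$
Indeed, (16) and (18) follow from (8) and (7) by union bounds. The second part of (17) follows from (8), because $\|f-f_h\|_{H^1}\le Ch^{3/2}$, $\|f-f_h\|_{W^{1,\infty}}\le C$ and $\rho^{-1/2}\le h^4$.

For the first part of (17), note that $f\in H^{7/3}$. An increment over a distance $r$ of a derivative of $f_h$ of order at most two therefore has $L^2$ norm at most $Cr^{1/3}$. Being band-limited, it has supremum at most $Ch^{-d/2}r^{1/3}\le C\sqrt\rho\,r^{1/3}$. Now apply (7) and Kolmogorov's criterion. The same argument shows that $\xi$ is almost surely $C^2$, and that $V_\rho\to\xi$ in law in $C^2(B_{4R})$.

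**Lemma 5.** *Assume (16). For $\psi$ in the domain of $M$, the function $u=\rho^{-1/2}\sum_y\psi(y)f_y$ satisfies*
$$\|u\|_{H^s(B_{5R})}\le C_{K,R}\,h^s\|(H+i)\psi\|.$$

*Proof.* Let $\varpi=e^{-\kappa\langle x\rangle}$ with $\kappa$ small and fixed. Its derivatives are $O(\kappa\varpi)$. The local $H^s$ norms of $u$ grow at most polynomially, so we may test the equation for $u$ with $\varpi u$:
$$\frac12\sum_{k\le s}\int\varpi|\nabla^ku|^2\le\operatorname{Re}\mathfrak a(\varpi u,u)=\rho^{-1/2}\operatorname{Re}\sum_{x\in X}\varpi(x)\bar u(x)\psi(x).$$
On $X$ we have $u=(\xi_\rho-H)\psi$. Since $\varpi\xi_\rho$ is bounded and $\rho^{-1/2}=h^{2s}$, the lemma follows. ∎

**Proof of (2).** Let $z$ be nonreal, $x\in X\cap B_1$ and $\psi=(H-z)^{-1}\delta_x$. Then $(\xi_\rho(x)-z)\psi(x)=1+u(x)$. By Lemma 5 and Sobolev embedding, $u(x)\to0$ in probability, uniformly in $x$. Under the Palm law, $\xi_\rho$ at a particle is distributed as $\xi_\rho(0)+\rho^{-1/2}f(0)$.

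The resolvents are bounded by $1/|\operatorname{Im}z|$, and $\#(X\cap B_1)/\rho$ is bounded in $L^2$. Hence the Stieltjes transform of the rescaled density of states converges to $\mathbb E(\xi(0)-z)^{-1}$. This completes Theorem 1. ∎

To pass from percolation to propagation, we must turn a crossing path into a classical ray.

**Lemma 6.** *Fix $\ell_1$. Almost surely on $\{\Lambda_R(\xi)>\ell_1\}$, the Hamiltonian (15) has a trajectory $(y(\tau),p(\tau))$, $0\le\tau\le\tau_1$, of energy $\ell_1$, with $|y(0)|<R$, $|y(\tau_1)|>2R$, and $|y|<5R/2$, $p\ne0$ throughout.*

*Proof.* The field $(\xi,\nabla\xi)$ is $C^1$ on $\mathbb R^d$ and has a bounded one-point density in $\mathbb R^{d+1}$. By Bulinskaya's lemma [17], such a field almost surely misses any given value. So $\ell_1$ is a regular value of $\xi$. Choose $y_0,y_1$ in one component of $\{\xi>\ell_1\}$, with $|y_0|<R$ and $2R<|y_1|<5R/2$.

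By the Maupertuis principle, trajectories of energy $\ell_1$ are reparametrized geodesics of the metric $n|dx|$, where $n=|p|=(\xi-\ell_1)^{-1/(2s)}$. We need a geodesic that avoids the set where $n$ is infinite.

Take a smooth, positive, nondecreasing function $\omega$ with $\omega(t)=t$ for $t\ge\epsilon$. Let $n_\epsilon$ be the function of $\xi$ that equals $n$ for $\xi\ge\ell_1+\epsilon$ and satisfies
$$\frac{d\log n_\epsilon}{d\xi}=-\frac1{2s\,\omega(\xi-\ell_1)}.$$
Since $\xi=O(\langle x\rangle)$, we have $n_\epsilon\ge c\langle x\rangle^{-1/(2s)}$ uniformly in $\epsilon\le1$. The metric $n_\epsilon|dx|$ is thus complete, and a minimizing geodesic joins $y_0$ to $y_1$. Comparison with a fixed path in $\{\xi>\ell_1\}$ bounds its length independently of small $\epsilon$. It therefore stays in a fixed ball.

Choose $\delta>0$ so that $\xi(y_0),\xi(y_1)>\ell_1+\delta$, and so that $|\nabla\xi|^2>2s\delta\|\nabla^2\xi\|$ wherever $|\xi-\ell_1|\le\delta$ in that ball. For small $\epsilon\le\delta$, the geodesic cannot reach $\{\xi\le\ell_1-\delta\}$, since this would cost a length at least $c\delta\epsilon^{-1/(2s)}$.

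In Euclidean arclength the geodesic equation is $(n_\epsilon y')'=\nabla n_\epsilon$. At an interior minimum of $\xi$ along the geodesic it gives
$$0\le(\xi\circ y)''=\nabla^2\xi(y',y')-\frac{|\nabla\xi|^2}{2s\,\omega(\xi-\ell_1)}.$$
The right side is negative if $|\xi-\ell_1|\le\delta$. Hence the geodesic stays in $\{\xi>\ell_1+\delta\}$, where $n_\epsilon=n$. Stop it when it first reaches the radius $|y_1|$. ∎

**Proof of Theorem 2.** *Confinement.* Write $U_t=e^{-it\sqrt M}$. Assume $\Omega_\rho$ and $\Lambda_R(\xi_\rho)\le\ell-\delta$. Divide $[E(\ell),E(\ell')]$ into at most $C\sqrt\rho/\eta$ intervals of length at most $\eta$, with midpoints $E_k$. Decompose $\psi=P\psi$, $\|\psi\|\le1$, accordingly as $\sum_k\psi_k$.

By (9), both $(M-E_k)\psi_k$ and $(M-E_k)\chi\psi_k$ have norm at most $\rho^C\eta\|\psi_k\|$. Also $|\sqrt\lambda-\sqrt{E_k}|\le|\lambda-E_k|$ for $\lambda\ge0$. Thus $U_t$ acts on both $\psi_k$ and $\chi\psi_k$ as the phase $e^{-it\sqrt{E_k}}$, up to an error $t\rho^C\eta\|\psi_k\|$. By Cauchy–Schwarz,
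$$\|U_t\chi\psi-\chi U_t\psi\|\le t\rho^C\sqrt\eta=o(1)\qquad(t\le t_\rho).$$
Since $1_{B_R}\le\chi\le1_{B_{2R}}$, we get $T_{\rho,R}=o(1)$. Letting $\delta\downarrow0$ and using the absence of atoms,
$$\liminf_{\rho\to\infty}\mathbb P(T_{\rho,R}<\epsilon)\ge1-\pi_R(\ell)\quad\text{for every }\epsilon>0.\tag{19}$$

*The wave packet.* Fix $\ell_1\in(\ell,\ell')$. Along any sequence $\rho\to\infty$, use Skorokhod's theorem to couple the processes so that $V_\rho\to\xi$ almost surely in $C^2(B_{4R})$. Assume $\Lambda_R(\xi)>\ell_1$ and (16)–(18). Constants may now depend on $K$ and $\xi$, but not on $\rho$.

Let $(y,p)$ be the trajectory of $V_\rho+\Theta$ with the initial data of Lemma 6. It converges uniformly on $[0,\tau_1]$ to the trajectory of that lemma, and its energy $e$ tends to $\ell_1$. Let $V_2$ and $\Theta_2$ be the second-order Taylor polynomials of $V_\rho$ at $y(\tau)$ and of $\Theta$ at $p(\tau)$.

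The equation $ih\partial_\tau\phi=[V_2+\Theta_2(-ih\nabla)]\phi$ has the standard $L^2$-normalized Gaussian solution [18]
$$\phi_\tau(x)=h^{-d/4}c(\tau)\exp\frac ih\Big[p\cdot(x-y)+\tfrac12(x-y)\cdot\Gamma(x-y)\Big].$$
Here $\Gamma=Z_2Z_1^{-1}$, where $\dot Z_1=\Theta''Z_2$, $\dot Z_2=-V_\rho''Z_1$, $Z_1(0)=1$ and $Z_2(0)=i$. One has $\operatorname{Im}\Gamma=(Z_1Z_1^*)^{-1}$, so $|c|$, $\Gamma$ and $(\operatorname{Im}\Gamma)^{-1}$ are bounded uniformly in $\rho$.

Multiply $\phi$ by a fixed smooth cutoff equal to $1$ on $B_{3R}$ and supported in $B_{4R}$. The resulting errors, with all their derivatives, are smaller than any power of $h$. The same is true of $\phi$ outside the core $|x-y|\le\sqrt h\log\rho$.

*Sampling at the particles.* Put $S\phi=\rho^{-1/2}\phi|_X$. The packet depends on $X$, so we need a bound on $W_\rho$ valid for all test functions at once. For $g$ supported inside $Q$, with Fourier coefficients $g_q$, let $\|g\|_*=\sum_q|g_q|\log(2+|q|)$. Then
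$$\Big|\int g\,dW_\rho\Big|\le K\|g\|_*,\qquad\|gg'\|_*\le C\|g\|_*\|g'\|_*,\qquad\|g\|_*\le C\|g\|_{H^s}.\tag{20}$$
The first inequality is (18), and the last uses $s>d/2$. The explicit Fourier transform of $\phi$ gives $\|\phi\|_*\le Ch^{-d/4}\log\rho$. Hence
$$\|S\phi\|^2=\|\phi\|_2^2+h^{2s}\int|\phi|^2dW_\rho=1+o(1).$$

*The residual.* Up to negligible errors,
$$(ih\partial_\tau-H)S\phi=S(V_2-\xi_\rho)\phi+\big[S\,\Theta_2(-ih\nabla)\phi+\rho^{-1/2}FS\phi\big].$$
By (17), $|V_2-\xi_\rho|\le Ch^{9/8}(\log\rho)^{9/4}$ on the core. So the first term has norm $o(h)$.

Pair the bracket with any $\psi$ such that $\|(H+i)\psi\|\le1$, and let $u$ be as in Lemma 5. For test functions $g$ we have $\langle\psi,Sg\rangle=\int\bar u\,\mathcal Kg$, and also $\langle\psi,\rho^{-1/2}FS\phi\rangle=\rho^{-1/2}\sum_{x\in X}\bar u(x)\phi(x)$. The pairing therefore equals
$$h^{-2s}\int\bar u\;\Pi(-ih\nabla)\phi\,dx+\int\bar u\phi\,dW_\rho,\qquad\Pi(k)=1+(h^2+|k|^2)^s\Theta_2(k).$$
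In both integrals we may cut $u$ off smoothly between $B_{4R}$ and $B_{5R}$. By Lemma 5 its $H^s$ norm is then $O(h^s)$.

Since $1+|k|^{2s}\Theta(k)=0$, we have $|\Pi(k)|\le C(h^2+|k-p|^3)\langle k\rangle^{2s+2}$. Up to negligible errors, $\hat\phi$ is a Gaussian of width $h^{-1/2}$ centered at $p/h$, with $|p|$ bounded below. Thus $\|\Pi(-ih\nabla)\phi\|_{H^{-s}}\le Ch^{s+3/2}$, and the first term of the pairing is $O(h^{3/2})$. By (20) the second is $O(h^{s-d/4}\log\rho)$, and $s-d/4\ge5/4$. We conclude that, uniformly in $\tau$,
$$\|(H+i)^{-1}(ih\partial_\tau-H)S\phi_\tau\|=o(h).\tag{21}$$

*Propagation.* On the core, $ih\partial_\tau\phi=[e+O(\sqrt h\log\rho)]\phi$. With (21) this gives $\|(H+i)^{-1}(H-e)S\phi_\tau\|=o(1)$. Since $e\to\ell_1\in(\ell,\ell')$, it follows that $\|(1-P)S\phi_\tau\|=o(1)$. The operator $P(H+i)$ is bounded, so (21) and Duhamel's formula give
$$e^{-i\tau_1H/h}PS\phi_0=S\phi_{\tau_1}+o(1).$$

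On the range of $P$, $\sqrt M=\sqrt\rho+H/2+O(\rho^{-1/2})$. At the time $t=2\tau_1/h\le t_\rho$, $U_t$ therefore agrees there with $e^{-i\tau_1H/h}$, up to a phase and $o(1)$. The vector $PS\phi_0$ has norm $1+o(1)$, starts concentrated in $B_R$, and ends concentrated outside $B_{2R}$. Thus $T_{\rho,R}=1-o(1)$.

The probability that (16)–(18) fail is arbitrarily small. Letting $\ell_1\downarrow\ell$, we obtain $\liminf\mathbb P(T_{\rho,R}>1-\epsilon)\ge\pi_R(\ell)$ for every $\epsilon>0$. Together with (19) this proves convergence in law. The statements about $R\to\infty$ follow from Lemma 3 and the definition of $\ell_*$. ∎

For Gaussian springs $1/\hat f$ is not a polynomial, and the proof of Lemma 4 does not apply. The argument based on (14) survives, with a smaller rate.

**Proof of Theorem 3(a).** Take $L_0=(\log\rho)^{10}$ and $B=B_{L_0}$. By (8) and Markov's inequality, if $K$ is large then with probability at least $1-L_0^{-20d}$ the ball has at most $\rho^2$ particles and $\sup_B\xi_\rho\le\frac K2\sqrt{\log\log\rho}$. In that case $E-D_B\ge1$ for all $E$ in the stated range.

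Now $\operatorname{Re}\hat f(q+i\gamma)=e^{(|\gamma|^2-|q|^2)/2}\cos(q\cdot\gamma)$ is negative only for $|q|>\pi/(2|\gamma|)$. Hence (14) is at least $-C\rho^2e^{-1/|\gamma|^2}\|\psi\|^2$. For $|\gamma|=(3\log\rho)^{-1/2}$ this is at least $-\|\psi\|^2/2$. Therefore $|G_B(x,y)|\le2e^{-|\gamma||x-y|}$. By (3), Proposition 2 applies with $m_0=|\gamma|/2$. ∎

It remains to treat low density, where clusters of particles take the place of the excursion sets.

**Proof of Theorem 3(b).** Put
$$r_0=\alpha r_c\rho^{-1/d},\qquad r_1=\tfrac{1+\alpha}2r_c\rho^{-1/d},\qquad L_0=\rho^{-20},\qquad\epsilon=\sqrt{f(r_1)/f(r_0)}.$$
By (1), $\epsilon\le\exp(-c\rho^{-1/d})$ and $1/f(r_1)\le e^{C/\rho}$.

Join the particles of $B=B_{L_0}$ that are within $r_1$ of each other. This percolation is subcritical, so connection probabilities decay exponentially in units of $\rho^{-1/d}$ [19]. Fix $E\ge f(r_0)$. Using also Markov's inequality and Lemma 1, the following hold with probability at least $1-L_0^{-20d}$:

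- all clusters have diameter at most $\rho^{-2}$;
- $B$ has $n\le L_0^{30d}$ particles;
- $\operatorname{dist}(E,\operatorname{spec}M_B)\ge\epsilon f(r_0)=f(r_1)/\epsilon$.

Let $w(x)$ be $\rho^2$ times the distance from the origin to the cluster of $x$. It is constant on clusters, and $|w(x)-\rho^2|x||\le1$. The entries of $e^wM_Be^{-w}-M_B$ vanish for pairs at distance $r\le r_1$. For $r>r_1$ they are at most $Cf(r)e^{\rho^2r}\le Cf(r_1)$, by (1).

This perturbation has norm at most $Cnf(r_1)\le f(r_1)/(2\epsilon)$. Hence $\|e^wG_Be^{-w}\|\le2\epsilon/f(r_1)$, and $|G_B(x,y)|\le e^{C/\rho}e^{-\rho^2|y|}$ for $x\in X\cap B_1$. By (3), Proposition 2 applies with $m_0=\rho^2/2$. ∎

To summarize, for Matérn springs the high-density limit does not remove Anderson localization from the bulk of the vibrational spectrum. The main peak is the distribution of a Gaussian landscape. The modes above any fixed level beyond its percolation threshold are localized, with a rate bounded below independently of $\rho$. Below the threshold, wave packets cross arbitrarily large fixed shells with probability bounded away from zero.

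Two questions remain. First, Theorem 2 takes $\rho\to\infty$ before $R\to\infty$, so it does not exclude localization by interference below $\ell_*$, on lengths that diverge with $\rho$. One expects such localization in two dimensions, and extended states in three. Second, we do not know whether the factor $\sqrt{\log\log\rho}$ is necessary for Gaussian springs.

---

[1] M. Mézard, G. Parisi and A. Zee, Nucl. Phys. B **559**, 689 (1999).

[2] T. S. Grigera, V. Martín-Mayor, G. Parisi and P. Verrocchio, Phys. Rev. Lett. **87**, 085502 (2001).

[3] T. S. Grigera et al., arXiv:1011.2798; F. Vogel and M. Fuchs, arXiv:2211.10891.

[4] P. Baumgärtel, F. Vogel and M. Fuchs, arXiv:2309.08028.

[5] S. Ciliberti et al., cond-mat/0403122.

[6] A. Amir, J. J. Krich, V. Vitelli, Y. Oreg and Y. Imry, Phys. Rev. X **3**, 021017 (2013).

[7] F. Germinet, P. D. Hislop and A. Klein, math-ph/0603033.

[8] F. Klopp and K. Pankrashkin, arXiv:0810.1006.

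[9] J. M. Ziman, J. Phys. C **1**, 1532 (1968); R. Zallen and H. Scher, Phys. Rev. B **4**, 4471 (1971).

[10] J.-M. Combes and P. D. Hislop, Commun. Math. Phys. **177**, 603 (1996); W.-M. Wang, J. Funct. Anal. **146**, 1 (1997).

[11] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983); H. von Dreifus and A. Klein, *ibid.* **124**, 285 (1989).

[12] F. Severo, arXiv:2105.05219, Theorem 1.2 and Remark 1.3.

[13] A. Elgart, M. Tautenhahn and I. Veselić, Ann. Henri Poincaré **12**, 1571 (2011); V. Chulaevsky, J. Stat. Phys. **154**, 1391 (2014).

[14] P.-F. Rodriguez and A.-S. Sznitman, Commun. Math. Phys. **320**, 571 (2013).

[15] P. Whittle, Biometrika **41**, 434 (1954).

[16] J.-M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[17] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer (2007), Sec. 11.2.

[18] G. A. Hagedorn, Commun. Math. Phys. **71**, 77 (1980); M. Combescure and D. Robert, *Coherent States and Applications in Mathematical Physics*, Springer (2012).

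[19] R. Meester and R. Roy, *Continuum Percolation*, Cambridge University Press (1996); S. Ziesche, Ann. Inst. H. Poincaré Probab. Stat. **54**, 866 (2018).
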